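# EXACTLY MINIMAX KERNEL-SMOOTHED CONDITIONAL QUANTILES OF DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the smallest worst-case probability with which any estimator misses a conditional quantile of a discrete response at a given covariate value. The model has two known ingredients: a margin separating the quantile level from the plateaus of the conditional distribution function, and a bound on how much that function, at the quantile, changes with the covariate. The answer is exact for every sample size, covariate distribution and number of response categories. For counts, the optimum is attained by a kernel quantile with log-odds weights that does not use the covariate distribution. Its jittered version is exactly minimax, with no margin condition, for the probability of missing the quantile level by at least a given tolerance, under a corresponding local smoothness bound. For small margins we approximate the minimax risk for counts with a relative error that is uniform in the sample size. When smoothness is imposed at all response values, we find the minimax risk up to an exponentially small relative error, for a fixed finite covariate distribution with nontrivial smoothing and a margin that is not too large.

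*Key words and phrases:* Discrete response, finite-sample minimax risk, jittering, large deviations, least favourable family, nonparametric.

## 1. Introduction

Counts and ordinal scores, such as days in hospital or grades of severity, are often summarized by their quantiles given a covariate. An estimate of such a quantile is either right or wrong, so the natural measure of its quality is the probability that it is wrong. Pooling neighbouring covariate values adds observations, but these come from slightly different distributions. One would like to know how small the error probability can be made, and which way of pooling achieves it.

De Gooijer and Yuan (2011) studied kernel-smoothed conditional quantiles when response and covariate are both discrete, using the jittering device of Machado and Santos Silva (2005). Their main result, Theorem 3, concerns one fixed distribution. It states a normal limit for the interpolated quantile off the plateaus of the conditional distribution function (CDF), and a two-piece normal limit on them. Off the plateaus it also states that the integer-valued estimator is correct with probability tending to one. It gives no rate for this probability and no comparison with other estimators.

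Related limit theory has been developed for mixed covariates by Li and Racine (2008) and Li, Li, and Li (2021), and for mid-quantiles by Ma, Genton, and Parzen (2011) and Geraci and Farcomeni (2022). Jentsch and Leucht (2016) and Chernozhukov et al. (2020) treated resampling inference for discrete quantiles. Bugni, Canay, and Kim (2026) bounded the coverage error of nearest-neighbour intervals for conditional quantiles, allowing atoms. Fan (2023) gave sharp deviation results for sample quantiles from a density.

Finite-sample optimality is known in narrower senses. Donoho (1994) and Juditsky and Nemirovski (2009) showed that affine estimators of linear functionals are minimax up to a constant factor. Armstrong and Kolesár (2018) obtained exactly optimal one-sided inference in Gaussian regression. For binary responses, Ishihara, Sawada, and Yata (2025) found the minimax rule among linear shrinkage estimators. Without covariates, exact results for quantiles follow from invariance; see Zieliński (2004) and Malinovsky and Rinott (2011). We know of no earlier result giving the finite-sample minimax risk of a smoothed conditional quantile, over all estimators and for a two-sided loss.

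We obtain such results here. Under a margin condition and a known local modulus of continuity, Theorem 1 replaces the consistency statement of De Gooijer and Yuan by the exact minimax error probability, and gives an estimator attaining it. Theorem 2 does the same for the interpolated quantile, on and off the plateaus. Theorem 3 evaluates these risks for small margins. Theorem 4 shows that assuming smoothness at all response values lowers the minimax risk by at most a factor of two, and identifies the resulting risk asymptotically for a class of finite covariate distributions.

Several ideas are borrowed. Turning the likelihood ratio test of a least favourable pair into a finite-sample minimax estimator is due to Huber (1968), who minimized the larger of the two one-sided errors for a location parameter. For a binary response, Theorem 1 is essentially that argument, with a pair of the shape used by Armstrong and Kolesár (2018). Monotone equalizer rules for zero-one loss appear in Zeytinoglu and Mintz (1984). Log-odds weights are familiar from weighted majority voting (Nitzan and Paroush (1982)), and the link between quantiles and asymmetric Laplace likelihoods is well known (Koenker and Machado (1999)). The step we add is a discrete Laplace family, with a scale depending on the covariate, that is least favourable for all adjacent pairs of quantile values at once. This makes the sum of the two errors tractable.

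Section 2 introduces the weights and Section 3 the estimators. The results are stated in Section 4. Section 5 discusses the kernel and the bandwidth, and Section 6 concludes. Proofs are in the Appendix.

## 2. Log-Odds Weights

Let $X$ have probability mass function $p$ on a countable set $\mathcal X$. Fix a point $x\in\mathcal X$, a level $\alpha\in(0,1)$, a number $0<\varepsilon<\min(\alpha,1-\alpha)$, and a modulus $\omega:\mathcal X\to[0,\infty]$ with $\omega(x)=0$. Put

$$d(z)=(\varepsilon-\omega(z))^+,\qquad a(z)=\alpha-d(z),\qquad b(z)=\alpha+d(z),$$

$$w(z)=\log\frac{b(z)(1-a(z))}{a(z)(1-b(z))},\qquad v(z)=\log\frac{1-a(z)}{1-b(z)}. \tag{2.1}$$

Both $w$ and $v$ are positive on the window $\mathcal W=\{z:d(z)>0\}$ and vanish outside it. We assume $P(X\in\mathcal W)>0$.

The risks will be expressed through a binary experiment. Let $P_a$ be the law of $n$ independent pairs $(X_i,B_i)$, where $X_i\sim p$ and $B_i$ given $X_i$ is Bernoulli with mean $a(X_i)$. Define $P_b$ in the same way. The two laws are mutually absolutely continuous, and

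$$L=\log\frac{dP_b}{dP_a}=\sum_{i=1}^n\xi_i,\qquad \xi_i=w(X_i)B_i-v(X_i).$$

The smallest sum of the two error probabilities of a test between them is

$$R_\infty=P_a(L\ge0)+P_b(L<0)=1-\sup_A|P_a(A)-P_b(A)|. \tag{2.2}$$

Next let $U$ be an independent uniform variable on $[0,1]$, and set

$$\pi(\ell)=P_b(L<\ell)+U\,P_b(L=\ell),\qquad \beta(t)=P_a\{\pi(L)>t\}.$$

The random function $\pi$ is nondecreasing, and $\pi(L)$ is uniform under $P_b$. Hence $\beta$ is continuous, equals 1 for $t\le0$, and decreases strictly to 0 on $[0,1]$. For an integer $K\ge2$ and $R\in[0,1]$, consider the recursion

$$t_0=R,\qquad t_k=R-\beta(t_{k-1})\quad(k=1,\ldots,K-1). \tag{2.3}$$

As a function of $R$, $t_{K-1}$ is continuous and increases strictly from $-1$ to 1. We denote its zero by $R_K$, and from now on the $t_k$ are evaluated at $R=R_K$. We have $t_1<t_0$, the map $t\mapsto R_K-\beta(t)$ is nondecreasing, and $\beta(t_{K-2})=R_K<1$. Therefore

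$$1>t_0\ge t_1\ge\cdots\ge t_{K-2}>t_{K-1}=0. \tag{2.4}$$

## 3. Conditional Quantile Estimators

### 3.1. Integer-valued quantiles

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. The response takes values in $\{0,\ldots,K-1\}$, where $K=\infty$ stands for all non-negative integers. Write $F(k|z)=P(Y\le k|X=z)$, with $F(-1|z)=0$. The target is

$$\theta=\theta_\alpha(x)=\min\{k:F(k|x)\ge\alpha\}.$$

Our estimator is

$$\hat\theta=\min\{k\ge0:\Lambda(k)\ge0\},\qquad \Lambda(k)=\sum_{i=1}^n\{w(X_i)I(Y_i\le k)-v(X_i)\}. \tag{3.1}$$

It is well defined because $w\ge v$. When the window contains data, $\hat\theta$ is the $\alpha_n$-quantile of a Nadaraya-Watson conditional CDF, namely

$$F_n(k|x)=\frac{\sum_i w(X_i)I(Y_i\le k)}{\sum_i w(X_i)},\qquad \alpha_n=\frac{\sum_i v(X_i)}{\sum_i w(X_i)}.$$

The ratio $v/w$ is an even analytic function of $d$ with value $\alpha$ at $d=0$. So $\alpha_n=\alpha+O(\varepsilon^2)$, and for the median $\alpha_n=1/2$ exactly.

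For finite $K$ we also use a version whose threshold varies with the category:

$$\hat\theta_K=\min\{k\le K-2:\pi(\Lambda(k))>t_k\}, \tag{3.2}$$

with $\hat\theta_K=K-1$ if the set is empty. Unlike $\hat\theta$, this estimator is randomized and depends on $p$.

### 3.2. Interpolated quantiles

Let $Z_i=Y_i+U_i$, with independent uniform jitters $U_i$ on $[0,1)$. The conditional CDF $\tilde F(\cdot|z)$ of $Z_i$ is linear between integers, and $\tilde F(k+1|z)=F(k|z)$. The interpolated quantile is $\theta^c=\inf\{y:\tilde F(y|x)\ge\alpha\}$. We estimate it by

$$\hat\theta^c=\min\{y\ge0:\tilde\Lambda(y)\ge0\},\qquad \tilde\Lambda(y)=\sum_{i=1}^n\{w(X_i)I(Z_i\le y)-v(X_i)\}. \tag{3.3}$$

Since $\lfloor Z_i\rfloor=Y_i$, we have $\lfloor\hat\theta^c\rfloor=\hat\theta$.

## 4. Minimax Results

We use the following conditions, the last three of which are to hold for all $z\in\mathcal X$.

**A.1** $F(\theta-1|x)\le\alpha-\varepsilon$ and $F(\theta|x)\ge\alpha+\varepsilon$.

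**A.2** $|F(k|z)-F(k|x)|\le\omega(z)$ for $k=\theta-1$ and $k=\theta$.

**A.3** $|\tilde F(y|z)-\tilde F(y|x)|\le\omega(z)$ for every $y$ with $|\tilde F(y|x)-\alpha|\le\varepsilon$.

**A.4** $|F(k|z)-F(k|x)|\le\omega(z)$ for all $k$.

Condition A.1 quantifies the requirement that $\alpha$ is not at a plateau. Conditions A.2 and A.3 ask for smoothness in the covariate only near the quantile, and both follow from A.4. Infima below are over all estimators $T$. These may be randomized and may depend on $p$, $\alpha$, $\varepsilon$, $\omega$ and $K$.

### 4.1. Exact risks

Let $\mathcal F_K$ be the class of conditional distributions on $\{0,\ldots,K-1\}$ that satisfy A.1 and A.2.

**Theorem 1.** *For every $n\ge1$ and all $p,\alpha,\varepsilon,\omega$ as in Section 2, the following hold.*

(i) *For $K=\infty$,*

$$\inf_T\sup_{F\in\mathcal F_\infty}P_F(T\ne\theta)=\sup_{F\in\mathcal F_\infty}P_F(\hat\theta\ne\theta)=R_\infty.$$

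(ii) *For $2\le K<\infty$,*

$$\inf_T\sup_{F\in\mathcal F_K}P_F(T\ne\theta)=\sup_{F\in\mathcal F_K}P_F(\hat\theta_K\ne\theta)=R_K,$$

*and $(1-1/K)R_\infty\le R_K\le R_\infty$.*

Thus one formula, (3.1), is minimax for counts for all sample sizes and covariate distributions. With $K$ categories it loses at most the factor $K/(K-1)$.

Without a margin, the integer quantile cannot be recovered uniformly well. We then ask that the estimate have nearly the right level. Let $\mathcal H$ be the class of conditional distributions on the non-negative integers that satisfy A.3.

**Theorem 2.** *For every $n\ge1$ and all $p,\alpha,\varepsilon,\omega$ as in Section 2,*

$$\inf_T\sup_{F\in\mathcal H}P_F\{|\tilde F(T|x)-\alpha|\ge\varepsilon\}=\sup_{F\in\mathcal H}P_F\{|\tilde F(\hat\theta^c|x)-\alpha|\ge\varepsilon\}=R_\infty.$$

*Moreover, $P_F\{\theta_{\alpha-\varepsilon}(x)\le\hat\theta\le\theta_{\alpha+\varepsilon}(x)\}\ge1-R_\infty$ for every $F\in\mathcal H$.*

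The level $\alpha$ may lie on a plateau or arbitrarily close to one, and no lower bound on the probability masses is needed. The proofs of Theorems 1 and 2, and of Theorem 3 below, do not use countability of $\mathcal X$. They apply to any measurable covariate space and measurable $\omega$.

### 4.2. Asymptotic form

Let $V=\alpha(1-\alpha)$, and let $N$ be standard normal with CDF $\Phi$. The function

$$\kappa(u)=\log E\big[a(X)^{1-u}b(X)^u+(1-a(X))^{1-u}(1-b(X))^u\big]$$

is strictly convex and vanishes at 0 and 1. Let $\lambda\in(0,1)$ be its minimizer. Write $J=-\kappa(\lambda)>0$ for the Chernoff information, and put $s=\sqrt{2nJ}$.

**Theorem 3.** (i) *There are positive constants $\varepsilon_0$ and $C$, depending only on $\alpha$, such that for $\varepsilon\le\varepsilon_0$ and all $n$, $p$ and $\omega$,*

$$\Big|\frac{R_\infty}{2\Phi(-s)}-1\Big|\le C\varepsilon,\qquad \Big|\frac{Vs^2}{nE\,d^2(X)}-1\Big|\le C\varepsilon.$$

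(ii) *Fix $\alpha$ and $2\le K<\infty$. Along any sequence of $(n,p,\varepsilon,\omega)$ with $\varepsilon\to0$ and $s\to\infty$,*

$$R_K=2\cos\Big(\frac{\pi}{K+1}\Big)\Phi(-s)\{1+o(1)\}.$$

Part (i) bounds a relative error with no restriction on $s$. It therefore covers normal, moderate and large deviations together.

The minimax estimator also retains the normal and two-piece normal limits.

**Corollary 1.** *Fix $F$, $p$ and $\omega$, with $p(x)>0$ and $\inf_{z\ne x}\omega(z)>0$. Suppose $\tilde F(\cdot|x)$ has positive left and right slopes $f_-$ and $f_+$ at $\theta^c$. If $\varepsilon=o(n^{-1/4})$, then*

$$\sqrt{np(x)/V}\,(\hat\theta^c-\theta^c)\xrightarrow{D}\frac{\max(N,0)}{f_+}+\frac{\min(N,0)}{f_-}.$$

This is the classical limit law of a sample quantile. We record it because the rate is $\sqrt n$, and not the $\sqrt{nh}$ stated by De Gooijer and Yuan (2011). For an integer covariate and a kernel supported on $[-1,1]$, the estimator does not depend on the bandwidth $h$ once $h<1$. The latter normalization therefore cannot hold for all their sequences $h\to0$.

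### 4.3. Smoothness at all response values

Let $\mathcal G_K\subset\mathcal F_K$ be the class defined by A.1 and A.4, and put

$$R_K^*=\inf_T\sup_{F\in\mathcal G_K}P_F(T\ne\theta).$$

**Theorem 4.** (i) *For every $n$ and $2\le K\le\infty$, we have $R_\infty/2\le R_2\le R_K^*\le R_K\le R_\infty$.*

(ii) *Let $\mathcal X$ be finite with $p>0$ on $\mathcal X$. Suppose that $\varepsilon\le2\alpha/5$ and that $0<\omega(z_1)<\varepsilon$ for some $z_1\in\mathcal X$. Then there are $c,C>0$, depending only on $p,\alpha,\varepsilon,\omega$, such that for every $n$ and $2\le K\le\infty$,*

$$R_2\le R_K^*\le(1+Ce^{-cn})R_2.$$

In the setting of (ii), a count response is asymptotically no harder than a binary one. The estimator constructed in the proof modifies the kernel quantile when two adjacent values are nearly tied.

## 5. Practical Issues

### 5.1. Kernel selection

For small $\varepsilon$ we have $w(z)=2V^{-1}d(z)\{1+O(\varepsilon^2)\}$. Take an integer covariate and a Lipschitz modulus, written as $\omega(z)=\varepsilon|z-x|/h$. The kernel is then nearly triangular with bandwidth $h$, in agreement with the Gaussian theory of Donoho (1994).

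If $h$ is an integer and $p$ is constant on $\{z:|z-x|<h\}$, then

$$E\,d^2(X)=p(x)\varepsilon^2\,\frac{2h^2+1}{3h}.$$

By Theorem 3, smoothing multiplies the error exponent of the single-cell estimator by $(2h^2+1)/(3h)$, up to a factor $1+O(\varepsilon)$. Computing $\hat\theta$ requires only the table of cell counts.

### 5.2. Bandwidth selection

In Theorem 2, $\varepsilon$ can be chosen from a desired error probability $\gamma\in(0,1)$. Let $q=\Phi^{-1}(1-\gamma/2)$, and let $\varepsilon_n$ solve

$$nE\{(\varepsilon_n-\omega(X))^+\}^2=q^2V. \tag{5.1}$$

If $\varepsilon_n\to0$, Theorem 3 gives $R_\infty\to\gamma$. For fixed $c<1$ we have $(c\varepsilon_n-\omega)^+\le c(\varepsilon_n-\omega)^+$. So the minimax risk at tolerance $c\varepsilon_n$ has lower limit at least $2\Phi(-cq)>\gamma$.

For example, let $X$ be uniform on $\{1,\ldots,m\}$, with $x/m$ bounded away from 0 and 1. Let $\omega(z)=H(|z-x|/m)^\nu$ with $0<\nu\le1$. If $m^{2\nu+1}\le H^2n/(q^2V)$, then $\varepsilon_n=q\sqrt{Vm/n}$ and the minimax estimator does not smooth. If $m^{2\nu+1}/n\to\infty$, a Riemann sum in (5.1) gives

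$$\varepsilon_n\sim\Big\{\frac{q^2VH^{1/\nu}(\nu+1)(2\nu+1)}{4\nu^2n}\Big\}^{\nu/(2\nu+1)}.$$

Equation (5.1) also covers the cases between these two.

## 6. Conclusions

Under local smoothness, a kernel quantile with log-odds weights is exactly minimax for counts. This holds for the integer quantile when there is a margin, and for the level of the interpolated quantile without one. The common risk is one minus the total variation distance between two Bernoulli regressions.

The results concern a single covariate value and a known modulus, and the optimal weights depend on $\varepsilon$. Adaptation to an unknown modulus and smoothness of higher order are not treated.

## Appendix: Proofs

**Lemma 1.** *Let $(X_i,B_i)$ be independent, with $X_i\sim p$ and $P(B_i=1|X_i=z)=g(z)$. Let $L=\sum_i\{w(X_i)B_i-v(X_i)\}$. If $g\le a$ on $\mathcal W$, then $L$ is stochastically no larger than under $P_a$. If $g\ge b$ on $\mathcal W$, it is stochastically no smaller than under $P_b$. The same holds for $\pi(L)$.*

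**Proof.** Realize $B_i$ as $I\{U_i'\le g(X_i)\}$ with independent uniforms $U_i'$. Then $L$ is nondecreasing in $g$ and does not depend on $g$ outside $\mathcal W$. The function $\pi$ is nondecreasing. ∎

**Lemma 2.** *For $2\le K<\infty$ there are $F_0,\ldots,F_{K-1}\in\mathcal F_K$, with $\theta=j$ under $F_j$, such that for all $z$*

$$F_j(j-1|z)=a(z)\quad(j\ge1),\qquad F_j(j|z)=b(z)\quad(j\le K-2). \tag{A1}$$

*Each $F_j(\cdot|x)$ has full support. The laws $P_j$ of the sample are mutually absolutely continuous, and*

$$dP_j/dP_{j+1}=\exp\Lambda(j)\qquad(j=0,\ldots,K-2). \tag{A2}$$

**Proof.** Suppress $z$, and put $r_-=a/b$ and $r_+=(1-b)/(1-a)$. Both lie in $(0,1]$, and both are less than 1 at $z=x$. Let $F_j(K-1)=1$, and for $0\le k\le K-2$ let

$$F_j(k)=\begin{cases}b\,r_-^{\,j-k}&\text{if }k\le j,\\ 1-(1-b)\,r_+^{\,k-j}&\text{if }k\ge j.\end{cases}$$

This is a CDF satisfying (A1), with full support at $z=x$. Since $d(x)=\varepsilon$ and $|d(z)-\varepsilon|\le\omega(z)$, conditions A.1 and A.2 hold with $\theta=j$.

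Let $j\le K-2$. For $k\le j$ we have $F_{j+1}(k)=r_-F_j(k)$. For $k\ge j$ we have $1-F_j(k)=r_+\{1-F_{j+1}(k)\}$. Taking differences, the mass of $F_j$ at $y$ equals that of $F_{j+1}$ multiplied by $b/a$ if $y\le j$, and by $(1-b)/(1-a)$ if $y>j$. This factor is $\exp\{wI(y\le j)-v\}$, which proves (A2). ∎

**Proof of Theorem 1.** *Upper bounds.* Conditions A.1 and A.2 give

$$F(\theta-1|z)\le a(z),\qquad F(\theta|z)\ge b(z)\qquad(z\in\mathcal W). \tag{A3}$$

As $\Lambda$ is nondecreasing, Lemma 1 yields

$$P_F(\hat\theta\ne\theta)\le P_F\{\Lambda(\theta-1)\ge0\}+P_F\{\Lambda(\theta)<0\}\le R_\infty. \tag{A4}$$

Now let $K$ be finite. By (2.4), $\{\hat\theta_K\le k\}=\{\pi(\Lambda(k))>t_k\}$ for $0\le k\le K-2$. Lemma 1 and (2.3) then give

$$P_F(\hat\theta_K>\theta)\le t_\theta,\qquad P_F(\hat\theta_K<\theta)\le R_K-t_\theta.$$

These bounds include the end categories, since $t_{K-1}=0$ and $t_0=R_K$. So the risk of $\hat\theta_K$ is at most $R_K$. By (A1), it equals $R_K$ at every $F_j$.

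*Lower bound for finite $K$.* For $k\le K-2$, choose a real $c_k$ with $P_b(L<c_k)\le t_k\le P_b(L\le c_k)$. Then $\pi(\ell)>t_k$ implies $\ell\ge c_k$, and $\pi(\ell)<t_k$ implies $\ell\le c_k$. The event $\pi(\Lambda(k))=t_k$ is null under $P_k$, and hence under every $P_j$.

Give the $F_j$ prior masses $\mu_j$ with $\mu_{k+1}/\mu_k=e^{c_k}$. By (A2), the posterior odds of $k$ against $k+1$ are $\exp\{\Lambda(k)-c_k\}$. Almost surely these odds are at least 1 for $k\ge\hat\theta_K$ and at most 1 for $k<\hat\theta_K$. Thus $\hat\theta_K$ is a posterior mode, and so a Bayes rule for zero-one loss. Its Bayes risk is $R_K$. Hence every estimator has risk at least $R_K$ at some $F_j$.

*Comparison of the risks.* Since $\mathcal F_K\subset\mathcal F_\infty$, (A4) gives $R_K\le R_\infty$. For $t\in[0,1]$, the number $t+\beta(t)$ is the sum of the errors of a test, so it is at least $R_\infty$. Therefore

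$$t_{k-1}-t_k=t_{k-1}+\beta(t_{k-1})-R_K\ge R_\infty-R_K.$$

Summing over $k=1,\ldots,K-1$ gives $R_K\ge(K-1)(R_\infty-R_K)$, which completes (ii). The minimax risk over $\mathcal F_\infty$ is at least $\sup_{K<\infty}R_K=R_\infty$. With (A4), this proves (i). ∎

**Proof of Theorem 2.** Let $F\in\mathcal H$. By continuity, $\{y:|\tilde F(y|x)-\alpha|<\varepsilon\}$ is an interval $(y_-,y_+)$ with $y_->0$ and $\tilde F(y_\pm|x)=\alpha\pm\varepsilon$. By A.3, $\tilde F(y_-|z)\le a(z)$ and $\tilde F(y_+|z)\ge b(z)$ on $\mathcal W$. The estimator $\hat\theta^c$ is either 0 or one of the $Z_i$, so it equals $y_+$ with probability zero. By Lemma 1,

$$P_F\{\hat\theta^c\notin(y_-,y_+)\}=P_F\{\tilde\Lambda(y_-)\ge0\}+P_F\{\tilde\Lambda(y_+)<0\}\le R_\infty.$$

We also have $F(\hat\theta-1|x)\le\tilde F(\hat\theta^c|x)\le F(\hat\theta|x)$. This gives the last assertion of the theorem.

For the lower bound take $K\ge4$ and the distributions $F_1,\ldots,F_{K-2}$ of Lemma 2. Since $F_j(\cdot|x)$ has full support, $|\tilde F_j(y|x)-\alpha|\le\varepsilon$ holds exactly for $y\in[j,j+1]$. On this interval,

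$$\tilde F_j(y|z)=\alpha+\{2(y-j)-1\}d(z).$$

Hence $F_j\in\mathcal H$, and $|\tilde F_j(T|x)-\alpha|<\varepsilon$ implies $\lfloor T\rfloor=j$.

Put the uniform prior on these $K-2$ distributions. By (A2), a posterior mode is $\hat\theta$ truncated to $[1,K-2]$. Under $P_j$, this mode exceeds $j$ with probability $P_b(L<0)$ if $j<K-2$. It falls below $j$ with probability $P_a(L\ge0)$ if $j>1$. The Bayes risk is therefore $R_\infty(K-3)/(K-2)$, and this is a lower bound for the worst-case risk of any $T$. Let $K\to\infty$. ∎

**Proof of Theorem 3.** Throughout, $\varepsilon$ is sufficiently small. In (i), implied constants depend only on $\alpha$.

(i) The expression $a^{1-u}b^u+(1-a)^{1-u}(1-b)^u$ is analytic in $(u,d)$ near $[0,1]\times\{0\}$. It equals $1-2u(1-u)d^2/V+O(d^3)$, and the first two $u$-derivatives of the remainder are also $O(d^3)$. Put $\Delta=E\,d^2(X)/V\le\varepsilon^2/V$. Then

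$$\kappa(u)=-2u(1-u)\Delta+O(\varepsilon\Delta)$$

uniformly on $[0,1]$, and the expansion may be differentiated twice. It follows that

$$\lambda=\tfrac12+O(\varepsilon),\qquad s^2=n\Delta\{1+O(\varepsilon)\},\qquad \sigma:=\sqrt{n\kappa''(\lambda)}=2s\{1+O(\varepsilon)\}. \tag{A5}$$

This includes the second inequality in (i).

Define the tilted law $dP_\lambda=e^{\lambda L+nJ}dP_a$. Then

$$R_\infty=E_a\min(1,e^L)=e^{-s^2/2}E_\lambda f(L),\qquad f(\ell)=\min\{e^{-\lambda\ell},e^{(1-\lambda)\ell}\}.$$

Under $P_\lambda$ the $\xi_i$ are i.i.d. with mean $\kappa'(\lambda)=0$ and $|\xi_i|=O(\varepsilon)$, and $L$ has variance $\sigma^2$. The Berry-Esseen theorem and its $L_1$ version (Goldstein (2010)) bound the supremum and $L_1$ distances between the CDF of $L/\sigma$ and $\Phi$ by an absolute constant times $\sum_iE_\lambda|\xi_i|^3/\sigma^3$. This quantity is $O(\varepsilon/\sigma)$. Since $f$ has total variation 2 and Lipschitz constant at most 1,

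$$E_\lambda f(L)=Ef(\sigma N)+O(\varepsilon\min\{1,1/\sigma\}).$$

Let $\phi=\Phi'$ and

$$\psi(u)=e^{u^2/2}\Phi(-u)=\int_0^\infty e^{-ut}\phi(t)\,dt.$$

Then $\psi$ is decreasing, while $u\psi(u)=\int_0^\infty e^{-t}\phi(t/u)\,dt$ increases to $\phi(0)$. These two facts and (A5) give

$$Ef(\sigma N)=\psi(\lambda\sigma)+\psi((1-\lambda)\sigma)=2\psi(s)\{1+O(\varepsilon)\}.$$

They also give $\psi(s)\ge\psi(1)\min\{1,1/s\}$. Hence $R_\infty=2e^{-s^2/2}\psi(s)\{1+O(\varepsilon)\}$, as required.

(ii) For fixed real $c$, the same tilting and the Berry-Esseen theorem give

$$P_a(L\ge c)=\frac{e^{-s^2/2}}{\sigma}\Big\{\int_c^\infty e^{-\lambda t}\phi(t/\sigma)\,dt+O(\varepsilon)\Big\}\sim e^{-c/2}\Phi(-s).$$

In the same way, $P_b(L<c)\sim e^{c/2}\Phi(-s)$. Now $\beta\{P_b(L<c)\}=P_a(L\ge c)$, and $\beta$ is monotone. So

$$\beta\{\tau\Phi(-s)\}/\Phi(-s)\to1/\tau\quad\text{locally uniformly in }\tau\in(0,\infty). \tag{A6}$$

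By (i) and Theorem 1, $\limsup R_K/\Phi(-s)\le2$. Since $\beta(t_{K-2})=R_K$, (A6) gives $\liminf t_{K-2}/\Phi(-s)\ge1/2$. By (2.4), every subsequence has a further subsequence on which $t_k/\Phi(-s)\to\tau_k\in[1/2,2]$ for all $k\le K-2$.

Put $\rho=\tau_0$ and $\tau_{K-1}=0$. Then (2.3) and (A6) give $\tau_k+1/\tau_{k-1}=\rho$ for $1\le k\le K-1$. Define $g_{-1}=0$, $g_0=1$ and $g_{k+1}=\tau_kg_k$. Then $g_K=0$ and

$$g_{k-1}+g_{k+1}=\rho g_k\qquad(k=0,\ldots,K-1).$$

So $(g_0,\ldots,g_{K-1})$ is a positive eigenvector of the adjacency matrix of a path on $K$ vertices. The vector with entries $\sin\{(k+1)\pi/(K+1)\}$ is also a positive eigenvector, with eigenvalue $2\cos\{\pi/(K+1)\}$. The matrix is symmetric and the two vectors are not orthogonal, so their eigenvalues agree. As $t_0=R_K$, (ii) follows. ∎

**Proof of Corollary 1.** For large $n$ the window is $\{x\}$. Then $\hat\theta^c$ is the sample quantile, at level $\alpha_n=\alpha+o(n^{-1/2})$, of the $n_x$ jittered observations with $X_i=x$. Given $n_x$, the variable $\tilde F(\hat\theta^c|x)$ is the corresponding quantile of a uniform sample. Since $n_x/n\to p(x)$, we get $\sqrt{np(x)/V}\{\tilde F(\hat\theta^c|x)-\alpha\}\xrightarrow{D}N$. Near $\alpha$, the inverse of $\tilde F(\cdot|x)$ is linear on each side, with slopes $1/f_-$ and $1/f_+$. ∎

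**Proof of Theorem 4.** We have $\mathcal F_2=\mathcal G_2\subset\mathcal G_K\subset\mathcal F_K$, so (i) follows from Theorem 1. For (ii) it suffices to treat $K=\infty$ and large $n$. Chernoff's (1952) theorem states that $n^{-1}\log R_\infty\to-J$. Hence, by (i),

$$R_2=e^{-nJ+o(n)}. \tag{A7}$$

*Step 1: empirical laws.* For each $k\ge0$, map an observation to $(X,S)$, where $S=\operatorname{sign}(Y-k)$ if $X\in\mathcal W$ and $S=0$ otherwise. Let $G_k$ be the law of $(X,S)$ and $\hat G_k$ its empirical law. All laws below are on the finite set $(\mathcal W\times\{-1,0,1\})\cup(\mathcal W^c\times\{0\})$.

Let $D$ denote Kullback-Leibler divergence, which is jointly lower semicontinuous. The method of types (Cover and Thomas (2006, Chap. 11)) gives, for every set $\mathcal A$ of laws,

$$P_F(\hat G_k\in\mathcal A)\le M_n\exp\Big\{-n\inf_{Q\in\mathcal A}D(Q\|G_k)\Big\},\qquad M_n=(n+1)^{3|\mathcal X|}. \tag{A8}$$

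Put $B_-=I(S=-1)$, $B_+=I(S\le0)$ and $\xi_\pm=w(X)B_\pm-v(X)$. Then $\Lambda(k-1)=nE_{\hat G_k}\xi_-$ and $\Lambda(k)=nE_{\hat G_k}\xi_+$.

For a law $G$ with $X$-marginal $p$, write $G^\pm(z)=G(B_\pm=1|X=z)$. For any function $f$ we have $D(Q\|G)\ge E_Qf-\log E_Ge^f$, with equality only if $Q\propto e^fG$. Also $E_ae^{\lambda\xi_1}=E_be^{-(1-\lambda)\xi_1}=e^{-J}$. For $z\in\mathcal W$, the expectation $E_Ge^{u\xi_\pm}$ is strictly increasing in $G^\pm(z)$ if $u>0$, and strictly decreasing if $u<0$. For either sign we therefore have the following.

(a) If $G^\pm\le a$ on $\mathcal W$ and $E_Q\xi_\pm\ge0$, then $D(Q\|G)\ge J$. Equality forces $G^\pm=a$ on $\mathcal W$ and $Q\propto e^{\lambda\xi_\pm}G$.

(b) If $G^\pm\ge b$ on $\mathcal W$ and $E_Q\xi_\pm\le0$, then $D(Q\|G)\ge J$. Equality forces $E_Q\xi_\pm=0$, $G^\pm=b$ on $\mathcal W$ and $Q\propto e^{-(1-\lambda)\xi_\pm}G$.

Consider three compact sets of laws with $X$-marginal $p$:

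$$\begin{aligned}\mathcal C_-&=\{G:G^+\le a\text{ on }\mathcal W,\ |G^-(z_1)-G^-(x)|\le\omega(z_1)\},\\ \mathcal C_0&=\{G:G^-\le a\text{ and }G^+\ge b\text{ on }\mathcal W\},\\ \mathcal C_+&=\{G:G^-\ge b\text{ on }\mathcal W\}.\end{aligned}$$

For $F\in\mathcal G_\infty$, (A3) and condition A.4 put $G_k$ in $\mathcal C_-$, $\mathcal C_0$ or $\mathcal C_+$ according as $k<\theta$, $k=\theta$ or $k>\theta$.

*Step 2: a configuration that identifies the quantile.* Let $G^\circ\in\mathcal C_0$ be the law with $G^-=a$ and $G^+=b$ on $\mathcal W$, and let $Q^\circ\propto e^{-(1-\lambda)\xi_+}G^\circ$. Then $E_{Q^\circ}\xi_+=\kappa'(\lambda)=0$, and

$$Q^\circ(S=-1|X=z,S\le0)=a(z)/b(z)\qquad(z\in\mathcal W).$$

The number $2\zeta=Q^\circ(X\in\mathcal W,S=0)$ is positive, so $E_{Q^\circ}\xi_-<0$.

We claim that $D(Q^\circ\|G)>J$ for all $G\in\mathcal C_-\cup\mathcal C_+$. On $\mathcal C_+$ this follows from (b) applied to $\xi_-$. On $\mathcal C_-$, (a) applied to $\xi_+$ gives $D(Q^\circ\|G)\ge J$. Equality would force $G^+=a$ and $G^-/G^+=a/b$ on $\mathcal W$, that is,

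$$G^-(z)=\chi(d(z)),\qquad \chi(d)=\frac{(\alpha-d)^2}{\alpha+d}.$$

But $-\chi'(d)=(\alpha-d)(3\alpha+d)/(\alpha+d)^2>1$ for $0\le d<(\sqrt2-1)\alpha$, and this range contains $[0,\varepsilon]$. We would get $|G^-(z_1)-G^-(x)|>\varepsilon-d(z_1)=\omega(z_1)$, contradicting $G\in\mathcal C_-$. The claim follows.

By compactness and lower semicontinuity, there are an open neighbourhood $\mathcal O$ of $Q^\circ$ and an $\eta>0$ such that

$$D(Q\|G)\ge J+\eta,\qquad Q(X\in\mathcal W,S=0)\ge\zeta\qquad(Q\in\mathcal O,\ G\in\mathcal C_-\cup\mathcal C_+). \tag{A9}$$

Keep $\mathcal O$ fixed, and put

$$\mathcal A_\eta=\{Q:E_Q\xi_-\ge-\eta\},\qquad \mathcal B_\eta=\{Q\notin\mathcal O:E_Q\xi_+\le\eta\}.$$

After decreasing $\eta$ we also have

$$\max\Big\{\inf_{Q\in\mathcal A_\eta}D(Q\|G),\ \inf_{Q\in\mathcal B_\eta}D(Q\|G)\Big\}\ge J+\eta\qquad(G\in\mathcal C_0). \tag{A10}$$

Otherwise, letting $\eta\to0$ and passing to limits, we would find $G\in\mathcal C_0$, $Q\in\mathcal A_0$ and $Q'\in\mathcal B_0$ with $D(Q\|G)\le J$ and $D(Q'\|G)\le J$. By (a) and (b), $G=G^\circ$ and $Q'=Q^\circ$. This contradicts $Q'\notin\mathcal O$.

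*Step 3: the estimator.* If $\hat G_k\in\mathcal O$ for some $k$, let $T$ be the smallest such $k$. Otherwise let $T$ be the smallest $k\ge0$ with $\pi(\Lambda(k))>R_2$, or 0 if there is none. The event $\{T\ne\theta\}$ is contained in the union of

$$\begin{aligned}E_1&=\{\hat G_k\in\mathcal O\text{ for some }k\ne\theta\},\\ E_2&=\{\pi(\Lambda(\theta-1))>R_2\},\\ E_3&=\{\pi(\Lambda(\theta))\le R_2,\ \hat G_\theta\notin\mathcal O\}.\end{aligned}$$

To bound $P_F(E_1)$, choose $\delta>0$ with $2\delta^\zeta\le e^{-J-\eta}$, and write $p_k=P_F(Y=k)$. At most $1/\delta$ indices have $p_k\ge\delta$. By (A8) and (A9), each of them other than $\theta$ contributes at most $M_ne^{-n(J+\eta)}$. For any other index, $\hat G_k\in\mathcal O$ requires at least $\zeta n$ responses equal to $k$. When $\zeta n\ge1$, this has probability at most $2^np_k^{\zeta n}\le p_k\delta^{-1}e^{-n(J+\eta)}$. Summing over $k$,

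$$P_F(E_1)\le\delta^{-1}(M_n+1)e^{-n(J+\eta)}.$$

Since $\beta(R_2)=R_2$, Lemma 1 shows that $E_2$ and $E_3$ each have probability at most $R_2$. We show that one of them is exponentially less likely. If $\pi(\ell)>R_2$, then

$$R_2<P_b(L\le\ell)\le e^{(1-\lambda)\ell-nJ}.$$

If $\pi(\ell)\le R_2$, then $P_b(L<\ell)\le R_2$, and so

$$R_2=\beta(R_2)\le P_a(L\ge\ell)\le e^{-\lambda\ell-nJ}.$$

By (A7), for large $n$ the first case implies $\ell\ge-\eta n$ and the second implies $\ell\le\eta n$. Hence $E_2\subset\{\hat G_\theta\in\mathcal A_\eta\}$ and $E_3\subset\{\hat G_\theta\in\mathcal B_\eta\}$. By (A8) and (A10), the smaller of their probabilities is at most $M_ne^{-n(J+\eta)}$. Therefore

$$\sup_{F\in\mathcal G_\infty}P_F(T\ne\theta)\le R_2+\{M_n+\delta^{-1}(M_n+1)\}e^{-n(J+\eta)}.$$

By (A7), the right side is at most $R_2(1+e^{-\eta n/2})$ for large $n$. ∎
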